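# Termination of One-Clock Timed Automata Learning using a Ranking Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Xu, An and Zhan learns deterministic one-clock timed automata by letting an SMT solver choose resets and locations for the rows of an observation table. Its termination was argued by simulating a search over all choices of resets. In this paper, we give a short direct proof. The target bounds the number of locations, and a natural number decreases whenever the solver repeats a pattern of transitions. The proof holds for every solver and every choice of counterexamples. We also show that the maximum constant, which enters the algorithm through the definition of regions, is essential. Without it the algorithm can run forever, while restarting with growing guesses for it always succeeds.

**Keywords:** Active Learning · Timed Automata · Constraint Solving · Termination.

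## 1 Introduction

In active learning [3], a learner identifies a language by asking a teacher whether given words belong to it and whether given automata recognize it. For finite automata, termination is easy to see: each counterexample reveals a new state of the target.

Timed automata [1] are harder, because resets of the clock cannot be observed. For deterministic one-clock timed automata (DOTAs), An et al. [2] search through the possible resets, with one observation table for each choice. Xu, An and Zhan [10] keep a single table and leave the choice to an SMT solver. Their main theorem [10, Theorem 2] states that this algorithm terminates with a correct DOTA. The proof introduces a second learner, which explores a tree of tables breadth-first. It argues that the branch with the true resets terminates, and then outlines how the algorithm simulates the search.

In this paper, we prove the theorem without a second learner, a search tree or a simulation. Two observations suffice. First, the target itself solves the consistency constraints, so the limit on the number of locations never exceeds the size of the target. Second, each solution has one of finitely many *skeletons*, and a solution that repeats an earlier skeleton extends the earlier solution. This forces a simple rank to decrease. The proof uses no result of [2] or [10], and it also shows that the output has no more locations than the target.

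One point in the statement deserves attention. The constraints of [10] refer to clock regions, which are defined there using the maximum constant $\kappa$ of the automaton, although $\kappa$ is not listed as an input of the algorithm. We prove the theorem for these regions, and more generally for any constant $K\ge\kappa$. We then show that it is false for regions without a maximum constant, and that an outer loop removes the need to know one.

Section 2 fixes notation. Section 3 recalls the algorithm and states the theorem, Section 4 treats an unknown maximum constant, and Section 5 concludes. The theorems are proved in the appendices.

*Related work.* To our knowledge, [10] contains the only earlier proof of its theorem. Doveri et al. [4] recently gave a different learner for DOTAs, whose termination again rests on a branch that follows a teacher revealing resets. Our argument is closer to solver-based learning of finite automata, as in Grinchtein et al. [6], Moeller et al. [9] and Laumen et al. [7]. We borrow the scheme made explicit in [7, Section 3.3]: the target bounds the size of the hypotheses, there are finitely many of that size, and none is proposed twice. That count is unavailable here, since hypotheses can contain arbitrarily large constants and some rounds propose no hypothesis. The rank handles both difficulties. The influence of counterexamples on learning over infinite alphabets is familiar from [5,8]. Our Lemma 1 and Theorem 1 are the corresponding statements of [10], reproved here by the same arguments.

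## 2 Preliminaries

Fix a finite alphabet $\Sigma$. A *timed word* is a finite sequence of pairs $(\sigma,t)$, each consisting of an action $\sigma\in\Sigma$ and the delay $t\ge0$ before it.

A DOTA has finitely many locations, an initial location, a set of accepting locations, and finitely many transitions $(p,\sigma,g,b,p')$. The guard $g$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, and $b\in\{\top,\bot\}$ indicates a reset. Guards for the same $p$ and $\sigma$ are disjoint. The DOTA is *complete* if they also cover $\mathbb R_{\ge0}$.

A run starts in the initial location with clock value $0$. In state $(p,x)$, the pair $(\sigma,t)$ takes the transition with $x+t\in g$. It leads to $(p',0)$ if $b=\top$, and to $(p',x+t)$ otherwise. A word is accepted if it has a run ending in an accepting location.

The target is a complete DOTA $\mathcal A$ with $n$ locations, maximum constant $\kappa$ and language $L$. A membership query $\mathsf{MQ}(u)\in\{+,-\}$ tells whether $u\in L$. An equivalence query either confirms a hypothesis or returns an arbitrary word that it misclassifies.

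The function
$$\rho(x)=\lfloor x\rfloor+\lceil x\rceil$$
numbers the sets $\{0\},(0,1),\{1\},(1,2),\dots$ by $0,1,2,3,\dots$. For a fixed $K\in\mathbb N$, the *region* of $x$ is
$$[\![x]\!]=\min(\rho(x),\,2K+1).$$
Thus all values above $K$ form one region. The regions of [10, Section 2] are those with $K=\kappa$. If $K\ge\kappa$, values in the same region satisfy the same guards of $\mathcal A$.

## 3 The Learning Algorithm and Its Termination

In this section, we recall the algorithm of [10] piece by piece, noting along the way the few properties that the proof needs.

### 3.1 Comparison of timed words

Let $e^{+d}$ be the timed word $e$ with its first delay increased by $d$, and put $\epsilon^{+d}=\epsilon$.

**Definition 1 (Separation).** Let $u,v$ be timed words with supposed final clock values $x,y$, and let $z=\max(x,y)$. A timed word $e$ *separates* $(u,x)$ from $(v,y)$ if
$$\mathsf{MQ}\bigl(u\cdot e^{+(z-x)}\bigr)\ne\mathsf{MQ}\bigl(v\cdot e^{+(z-y)}\bigr).$$

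Suppose $u$ and $v$ lead $\mathcal A$ to states $(p,x)$ and $(p,y)$. If $e=\epsilon$, both runs end in $p$. Otherwise both take the first action of $e$ from $p$ at the same clock value, and they coincide from then on. This proves the following.

**Lemma 1.** *If $u$ and $v$ lead $\mathcal A$ to states $(p,x)$ and $(p,y)$, then no timed word separates $(u,x)$ from $(v,y)$.*

The final clock value of a word is determined by the position of its last reset, taken to be $0$ if there is none. A *combination* for $u,v$ is a pair of such positions, required to be equal if both lie within the longest common prefix of $u$ and $v$.

### 3.2 Observation table

**Definition 2 (Observation table).** A table consists of disjoint finite sets $S,S_+,R$ of timed words called *rows*, a finite set $E$ of *suffixes*, and a limit $N\ge1$. The set of all rows is prefix-closed, and $\epsilon\in S\cap E$. If $u\in S\cup S_+$ and $\sigma\in\Sigma$, then $u\cdot(\sigma,0)$ is a row.

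For any two rows and any combination, the table records whether some suffix separates them. Two rows are *certainly distinct* if they are separated under every combination. The rows of $S$ are pairwise certainly distinct.

### 3.3 Readiness constraints

An *assignment* gives each row $u$ an integer location $q_u$ and a bit $b_u$, with $b_\epsilon=\top$. The bit says whether the last action of $u$ resets the clock. These bits determine the clock value $\nu(u)$ after each row $u$. The constraints are as follows.

- **$C_1$ (distinctness).** If $q_u=q_v$, then no $e\in E$ separates $(u,\nu(u))$ from $(v,\nu(v))$.
- **$C_2$ (consistency).** If $u'=u\cdot(\sigma,s)$ and $v'=v\cdot(\sigma,t)$ are rows with $q_u=q_v$ and $[\![\nu(u)+s]\!]=[\![\nu(v)+t]\!]$, then $b_{u'}=b_{v'}$ and $q_{u'}=q_{v'}$.
- **$C_3'$ (range).** Every $q_u$ lies in $\{1,\dots,N\}$.
- **$C_3$ (closedness).** $C_3'$ holds and no location is missing. Here $p\in\{1,\dots,N\}$ is *missing* if no $u\in S\cup S_+$ has $q_u=p$.
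- **$C_4$ (naming).** The $i$-th row of $S$ has location $i$.

In [10], $C_1$ and $C_2$ have a conjunct for each combination, guarded by a formula saying that the bits realize it. The bits realize exactly one combination for each pair of rows, which gives the form above. The instances of $C_2$ with $u,v$ separated are omitted there, but they are vacuous under $C_1$.

Call an assignment a *model* if it satisfies $C_1\wedge C_2$. Any assignment satisfying $C_1$ gives different locations to the rows of $S$. Hence the locations of a model can be renamed to satisfy $C_3'\wedge C_4$ exactly when it uses at most $N$ of them.

The runs of $\mathcal A$ on the rows define an assignment with at most $n$ locations. It satisfies $C_1$ by Lemma 1. If $K\ge\kappa$, it also satisfies $C_2$, because the location, action and region then determine the transition of $\mathcal A$. We have shown:

**Lemma 2.** *For every table:*

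*(a) $|S|\le n$;*

*(b) $C_1\wedge C_2\wedge C_3'\wedge C_4$ is satisfiable iff there is a model using at most $N$ locations;*

*(c) if $K\ge\kappa$, there is a model using at most $n$ locations.*

### 3.4 Hypothesis construction

Take a solution of $C_1\wedge C_2\wedge C_3\wedge C_4$. Its hypothesis $\mathcal H$ has locations $1,\dots,N$, initial location $q_\epsilon$, and accepting set
$$F=\{q_u\mid u\in S\cup S_+,\ \mathsf{MQ}(u)=+\}.$$
Each row $u'=u\cdot(\sigma,t)$ gives an *auxiliary transition* $(q_u,\sigma,\nu(u)+t,b_{u'},q_{u'})$.

For a location $p$ and an action $\sigma$, list the clock values of the auxiliary transitions as $\mu_0<\dots<\mu_k$, keeping one for each value of $\rho$. By $C_2$, those with equal $\rho$ have the same reset and destination. The one at $\mu_i$ becomes a transition of $\mathcal H$ with guard
$$g_i=\{x\mid\rho(\mu_i)\le\rho(x)<\rho(\mu_{i+1})\},\qquad\text{where }\rho(\mu_{k+1})=\infty.$$
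This is the partition function of [2,10], with its four cases written as one. If $\mu_0>0$, values below $g_0$ enable no transition, as in the examples of [10]. Extending $g_0$ down to $0$ would not affect our arguments.

**Theorem 1.** *The hypothesis $\mathcal H$ is a DOTA and classifies every row correctly.*

### 3.5 Main algorithm and correctness

**Algorithm 1** (Xu, An and Zhan [10]). Start with $S=E=\{\epsilon\}$, $S_+=\emptyset$, $R=\{(\sigma,0)\mid\sigma\in\Sigma\}$ and $N=1$. In each round, prepare the table and then perform the first step that applies.

1. *Query round.* If $C_1\wedge C_2\wedge C_3\wedge C_4$ has a solution, submit its hypothesis. Return it if it is confirmed. Otherwise add to $R$ the prefixes of the counterexample that are not yet rows.
2. *Move round.* If $C_1\wedge C_2\wedge C_3'\wedge C_4$ has a solution, move to $S_+$ the rows of $R$ whose location is missing. (For the proof, moving one such row is enough.)
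3. Otherwise, increase $N$ by one.

Whenever a row $u$ enters $S\cup S_+$, each $u\cdot(\sigma,0)$ that is not yet a row is added to $R$.

Preparation moves to $S$, one at a time, the rows of $R$ that are certainly distinct from all rows of $S$. It also adds suffixes in the pass that assembles $C_2$. Suppose that, for some choice of resets, rows $u\cdot(\sigma,s)$ and $v\cdot(\sigma,t)$ take their last actions in the same region and are separated by $e\in E$, while $u$ and $v$ are not separated. Then $(\sigma,\min(s,t))\cdot e$ is added to $E$. Afterwards the entries and $S$ are updated.

A pass is finite and $|S|\le n$, so preparation is finite. This remains true if the pass is repeated whenever $S$ or an entry changes, because separated rows stay separated. The set of rows and the sets $S$, $S_+$ and $E$ never shrink.

*Analysis of the algorithm.* We attach the following data to the solution chosen in a query or move round.

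**Definition 3 (Skeleton and rank).** The *edge* of an auxiliary transition $(p,\sigma,\psi,b,p')$ is $(p,\sigma,[\![\psi]\!],b,p')$. The *start* of an edge is the least $\rho(\psi)$ over the auxiliary transitions with that edge. The *skeleton* consists of $q_\epsilon$, $F$ and the set of edges. The *rank* is the natural number
$$(\text{sum of the starts of all edges})+(\text{number of missing locations}).$$

By $C_2$, an edge of a given skeleton is determined by its first three components. In the hypothesis construction, the $\mu_i$ in a common region therefore have the same edge, and their guards are adjacent and can be merged. This leaves one transition per edge. Its guard, measured by $\rho$, runs from the start of that edge up to but excluding the next start for the same location and action, or to infinity if there is none. Hence:

**Lemma 3.** *The skeleton and the starts determine the language of the hypothesis.*

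*Example 1.* Let $L$ consist of the words over $\{a\}$ with some positive delay, and let $K=\kappa=0$. Take the rows $\epsilon$ and $(a,0)$ in location 1, and $(a,100)$ and $(a,100)(a,0)$ in location 2, with all bits $\top$. The guards at location 1 are $[0,100)$ and $[100,\infty)$, and the rank is $200$. After the counterexample $(a,99)$, the solver may keep the same skeleton. The boundary between the guards then moves to $99$, and the rank drops to $198$. ◁

The proof in Appendix A shows that such a drop occurs whenever a skeleton is repeated.

**Theorem 2 (Correctness and termination).** *Let $K\ge\kappa$. Whichever solutions and counterexamples are chosen, Algorithm 1 terminates and returns a DOTA recognizing $L$. This DOTA has at most $n$ locations.*

The case $K=\kappa$ is Theorem 2 of [10].

## 4 Extension to an Unknown Maximum Constant

A learner that knows no bound on $\kappa$ might use the uncapped regions $[\![x]\!]=\rho(x)$, as in [2, Section 3.2]. Under this reading of Algorithm 1, termination fails.

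**Theorem 3.** *With uncapped regions, there are a target with three locations and a teacher for which Algorithm 1 runs forever, whichever solutions are chosen.*

Some cap is therefore needed, but it can be guessed by the usual device of raising a bound until it suffices.

**Theorem 4.** *Run Algorithm 1 afresh with $K=1,2,3,\dots$, abandoning each run as soon as $N>K$. This procedure terminates and returns a DOTA recognizing $L$.*

Both theorems are proved in Appendix B.

## 5 Conclusion

We derived the termination of the algorithm of Xu, An and Zhan from a bound supplied by the target and a rank on repeated skeletons. The argument does not depend on which suffixes are added, or on the solver ever finding the resets of the target. It does depend on there being finitely many regions, and Theorem 3 shows that this is unavoidable. Useful bounds on the number of queries for specific teachers are left to future work.

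## A Proofs of Theorem 1 and Theorem 2

*Proof (of Theorem 1).* The guards $g_i$ are disjoint, so $\mathcal H$ is deterministic. The clock value of each auxiliary transition lies in the guard of a transition of $\mathcal H$ with the same source, action, reset and destination. By induction on length, each row $u$ thus leads to the state $(q_u,\nu(u))$. By $C_3$, the location $q_u$ contains a row of $S\cup S_+$. By $C_1$ with $e=\epsilon$, all rows in that location have the same membership answer. So $q_u\in F$ iff $\mathsf{MQ}(u)=+$. ∎

*Proof (of Theorem 2).*

**Step 1: every model uses at least $N$ locations.** This is clear for $N=1$. By Lemma 2(b), $N$ is increased only when no model uses at most $N$ locations. No such model can appear later, because a model of a later table restricts to a model of an earlier one.

**Step 2: if two rounds have the same $N$ and the same skeleton, the later one has smaller rank.** Let $M$ and $M'$ be the earlier and the later solution.

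We first show by induction on length that they agree on all rows of the earlier table. They agree on $\epsilon$, since $q_\epsilon$ is part of the skeleton. Suppose they agree on the proper prefixes of a row $u\cdot(\sigma,t)$. Then they have the same $q_u$ and $\nu(u)$, so their edges for this row have the same first three components. Both edges belong to the common skeleton, so they are equal. Hence $M$ and $M'$ give the row the same bit and location.

Consequently, every auxiliary transition of $M$ is one of $M'$, and no start increases. Since $S\cup S_+$ only grows, no new location becomes missing. It remains to find a strict decrease.

- Suppose the earlier round is a move round. Then $M$ violates $C_3$, so some location is missing. By Step 1, every missing location is used by a row, necessarily in $R$. Such a row is moved to $S_+$, and its location is not missing for $M'$.
- Suppose the earlier round is a query round. Then no location is missing for $M$, hence none for $M'$, and the later round is also a query round. The earlier counterexample is now a row, so the later hypothesis classifies it correctly by Theorem 1. The two hypotheses thus have different languages. By Lemma 3, some start has changed, and so it has decreased.

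**Step 3: counting.** For each $N$ there are finitely many skeletons, and by Step 2 each occurs in finitely many rounds. So each value of $N$ lasts for finitely many rounds. Since $K\ge\kappa$, Step 1 and Lemma 2(c) give $N\le n$ throughout. The algorithm therefore stops. It does so only by returning a confirmed hypothesis, which recognizes $L$ and has $N\le n$ locations. ∎

## B Proofs of Theorem 3 and Theorem 4

*Proof (of Theorem 3).* Let $\Sigma=\{a\}$, and let $L$ consist of the timed words whose length is divisible by 3. A cycle of three locations recognizes $L$.

The first round moves $(a,0)$ to $S$, adds the row $(a,0)(a,0)$, adds no suffix, and increases $N$ to 2. We show that the teacher can maintain the following invariant forever:

- $S=\{\epsilon,(a,0)\}$, $E=\{\epsilon\}$ and $N=2$;
- apart from these first three rows, the delays in each row are strictly increasing positive integer powers of two, and no two such rows have the same last delay.

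If a row has last delay $2^j$, its last action occurs at a clock value in $[2^j,2^{j+1})$, whatever the resets are. So the only distinct rows whose last actions can share a region are $(a,0)$ and $(a,0)(a,0)$. Their predecessors $\epsilon$ and $(a,0)$ are separated. Preparation therefore adds no suffix. It moves no row either, since every row has the same membership answer as some row of $S$.

For the same reason, all constraints are satisfied by setting every bit to $\top$, putting the accepted rows in the location of $\epsilon$, and putting the other rows in the location of $(a,0)$. The round is thus a query round, and its hypothesis $\mathcal H$ has two locations, whichever solution is chosen.

Let $d$ be a power of two exceeding $1$, all earlier delays and all constants of $\mathcal H$. Put $w=(a,d)(a,2d)(a,4d)$. Along $w$, every action occurs above all constants, so each location of $\mathcal H$ determines the next.

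Suppose $\mathcal H$ classifies all prefixes of $w$ correctly. Then its run $p_0,p_1,p_2,p_3$ on $w$ has $p_0,p_3$ accepting and $p_1,p_2$ rejecting. With only two locations we get $p_1=p_2$, hence $p_2=p_3$, a contradiction. So the teacher can return a prefix of $w$, which preserves the invariant. ∎

*Proof (of Theorem 4).* In the proof of Theorem 2, the assumption $K\ge\kappa$ served only to obtain $N\le n$. For every $K$, each value of $N$ therefore lasts for finitely many rounds. So each run either returns a confirmed hypothesis or is abandoned after finitely many rounds. A run with $K\ge\max(n,\kappa)$ keeps $N\le n\le K$, and is never abandoned. ∎
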